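# Kernel learning collapses subclasses: a sharp threshold for neural collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

When kernel ridge regression is also optimized over a Mahalanobis metric, its optimal kernel matrix on full-rank data exhibits neural collapse (NC). This has been offered as evidence that collapse is an implicit bias of kernel learning. We ask whether kernel learning actually finds that optimum, and answer the question for the Gaussian kernel. On every full-rank dataset, as weight decay vanishes, every stationary point collapses the data into single-label clusters. A class may, however, remain split among several clusters. Such splittings yield spurious local minima, and they attract gradient flow even without weight decay. For $N$ samples from a two-class Gaussian mixture with signal strength $\tau$, they disappear at the sharp threshold $d=2(1+\tau)(1+2\tau)^{-2}N\log N$. Above it, every full-rank initialization leads to NC. For $d$ proportional to $N$, exponentially many local minima have within-class variability bounded away from zero. For $K$ classes, we locate the threshold exactly when there is no signal, and within a factor $K/(K-1)$ otherwise. At balanced collapsed solutions, the learned metric aligns with the square root of the average gradient outer product.

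## 1 Introduction

Neural collapse (Papyan et al., 2020) describes trained classifiers whose features concentrate at their class means (NC1), with these means forming a regular simplex (NC2). Many explanations treat the features as free variables, so they cannot say which datasets collapse.

Beaglehole et al. (2024) proposed a data-dependent explanation through the average gradient outer product (AGOP) and Recursive Feature Machines (RFM). One of their arguments concerns *parametrized kernel ridge regression* (KRR), in which the predictor and the metric inside the kernel are optimized together. They prove that, for full-rank data with one-hot labels $Y$, the optimal kernel matrix is the collapsed matrix $Y^\top Y$. They interpret this as an implicit bias and relate it informally to the AGOP.

This optimum is the same for all full-rank inputs, but the problem is non-convex in the metric. The inputs might therefore decide whether the optimum is reached. This leads to our question: *when does kernel learning find the collapsed kernel, and what does it find otherwise?*

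We first show that kernel learning always collapses *subclasses*. With small weight decay, the kernel matrix at every stationary point is close to the $0/1$ matrix of a partition refining the labels (Section 4). We then give a checkable condition under which a split class traps the optimization, with or without weight decay (Section 5). Finally, we determine the dimension at which the split solutions disappear for Gaussian mixtures, and we connect the collapsed solutions to the AGOP (Section 6).

Collapse is thus *optimal* once $d\ge N$, but on these data it is *forced* only when $d$ reaches order $N\log N$.

## 2 Related work

**Neural collapse.** With unconstrained features, the standard objectives have no spurious local minima (Zhu et al., 2021; Zhou et al., 2022). Data-dependent analyses cover shallow networks (Hong and Ling, 2024), wide networks with linear heads (Jacot et al., 2024) and neural kernels (Kothapalli and Tirer, 2024). For parametrized KRR, Beaglehole et al. (2024, Section 5.2) identify the global optimum. We treat all stationary points.

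**Kernel learning.** Chen et al. (2023) study low-rank global minimizers of parametrized KRR. The closest landscape analysis is that of Li and Ruan (2025a). They derive the first variation and the decoupling of distant clusters. They also give examples with several local minima, and examples with minima at infinity for discrete inputs. Li and Ruan (2025b) prove subsequential convergence of a gradient flow for continuous inputs. To our knowledge, neither a description of all stationary points for classification nor a dimension threshold was known. Alignment of a learned metric with the AGOP is the Neural Feature Ansatz of Radhakrishnan et al. (2024). Boix-Adserà et al. (2025) approach it through stationarity conditions, as we do.

**Techniques.** We use Fiedler's (2011) reading of an inverse Gram matrix as a weighted graph, and adapt the normalized-margin argument of Lyu and Li (2020). Extremes of leave-one-out predictions also govern support vector proliferation (Hsu et al., 2021), whose threshold for isotropic Gaussian data is $2N\log N$ (Ardeshir et al., 2021). There the critical event is a leave-one-out score overshooting its label. Here it is a score for the correct class falling below zero.

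## 3 Background and definitions

### 3.1 Notation

The columns of $X\in\mathbb R^{d\times N}$ are divided into $K\ge2$ nonempty classes $C_1,\dots,C_K$. Sample $i$ has class $c(i)$, and the indicator $y_c$ of $C_c$ is row $c$ of $Y$. Classes may be unbalanced until Section 6.

**Assumption 3.1 (Full rank).** The points $x_1,\dots,x_N$ are affinely independent.

For $M\succeq0$, write $D_{ij}(M)=(x_i-x_j)^\top M(x_i-x_j)$. Let $P=I-\mathbf 1\mathbf 1^\top/N$, and define
$$\Lambda=(PX^\top XP)^+,\qquad \omega(A,B)=-\mathbf 1_A^\top\Lambda\mathbf 1_B\quad\text{for disjoint }A,B\subset[N].$$
For any configuration $Z=[z_1,\dots,z_N]$, the matrix $Z\Lambda X^\top$ is the linear map of least Frobenius norm that sends each $x_i-x_j$ to $z_i-z_j$. Hence
$$T(Z):=\operatorname{tr}(Z\Lambda Z^\top)=-\sum_{i<j}\Lambda_{ij}\|z_i-z_j\|^2=\min\{\operatorname{tr}M: M\succeq0,\ D_{ij}(M)=\|z_i-z_j\|^2\ \forall i,j\}.\tag{1}$$
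The minimizer is unique. We denote by $M^*$ the minimizer for the configuration that places the classes at the vertices of a regular simplex with unit edges. It satisfies NC1 and NC2 exactly.

### 3.2 Parametrized kernel ridge regression

Let $(k_M)_{ij}=e^{-D_{ij}(M)}$ and fix a ridge $\gamma>0$. The minimum of $\frac12\|f(X)-Y\|^2+\frac\gamma2\|f\|_{\mathcal H_M}^2$ over the corresponding RKHS is $\frac\gamma2F(k_M)$, where
$$F(k)=\operatorname{tr}\,Y(k+\gamma I)^{-1}Y^\top .$$
We study
$$J_\lambda(M)=F(k_M)+\lambda\operatorname{tr}M,\qquad \lambda\ge0 .$$
The case $\lambda=0$ is the problem of Beaglehole et al. (2024). With $M=W^\top W$ and $W\in\mathbb R^{d\times d}$, the penalty is weight decay on the layer that produces the features $Wx_i$. By *gradient flow* we mean $\dot W=-\nabla_WJ_\lambda(W^\top W)$.

We call $M\succeq0$ *stationary* if $\nabla J_\lambda(M)\succeq0$ and $\nabla J_\lambda(M)M=0$. These are the first-order conditions on the positive semi-definite cone, so every local minimum is stationary.

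**Lemma 3.2.** For $\lambda>0$, gradient flow from any invertible $W$ converges, and the limit of $W^\top W$ is stationary.

### 3.3 Subclass collapse

A *subclass partition* $\mathcal P$ divides $[N]$ into blocks, each contained in one class. A pair of samples is

- *inner* if they share a block;
- *sibling* if they share a class but not a block;
- *cross* if their classes differ.

Let $k_{\mathcal P}$ equal $1$ on inner pairs and $0$ elsewhere. The partition into classes gives $Y^\top Y$. We call every other subclass partition *split*. Since
$$F(k_{\mathcal P})=\sum_{B\in\mathcal P}\frac{|B|}{|B|+\gamma},$$
every split partition has a strictly larger loss than $Y^\top Y$.

A matrix $H\succeq0$ is *$\mathcal P$-separating* if $D_{ij}(H)=0$ on inner pairs and $D_{ij}(H)\ge1$ on cross pairs. The matrix $M^*$ is $\mathcal P$-separating for every $\mathcal P$.

## 4 Kernel learning always collapses subclasses

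Our first result needs only Assumption 3.1. The proofs for this section are in Appendix A.

**Theorem 4.1 (Subclass collapse).** The objective $J_0$ has no stationary point. If $M_\lambda$ is stationary for $J_\lambda$ and $\lambda\to0$, then every limit point of $k_{M_\lambda}$ equals $k_{\mathcal P}$ for a subclass partition $\mathcal P$.

The next result describes how the clusters are arranged. Throughout, $s=\frac12\log(1/\lambda)$.

**Theorem 4.2 (Limiting geometry).** Let $M_\lambda$ be stationary, with $k_{M_\lambda}\to k_{\mathcal P}$ along a sequence $\lambda\to0$. Then $M_\lambda/s$ is bounded, and each of its limit points $\bar M$ has the following properties.

1. $\bar M$ is $\mathcal P$-separating, and $D_{ij}(\bar M)\ge2$ on sibling pairs.
2. $\operatorname{tr}\bar M\le\operatorname{tr}H$ for every $\mathcal P$-separating $H$ with $D_{ij}(H)\le2$ on sibling pairs.

The number $2$ comes from two competing forces. Clusters of the same class at squared distance $D$ attract with strength $e^{-D}$. Clusters of different classes repel only with strength $e^{-2D}$, because their labels are orthogonal. Attraction therefore loses once siblings are more than twice as far apart, in squared distance, as the nearest cross pair.

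## 5 Split classes trap kernel learning

**Definition 5.1.** A split partition $\mathcal P$ is a *trap* if every $\mathcal P$-separating matrix $H$ of minimum trace has $D_{ij}(H)>2$ on all sibling pairs.

This definition depends on the data alone. Both results below are proved in Appendix B.

**Theorem 5.2 (Traps attract).** Let $\mathcal P$ be a trap.

1. For all small $\lambda>0$, $J_\lambda$ has a local minimum $M_\lambda$, with $k_{M_\lambda}\to k_{\mathcal P}$ as $\lambda\to0$. The limit points of $M_\lambda/s$ are $\mathcal P$-separating matrices of minimum trace.
2. For $\lambda=0$, there is a nonempty open set of initializations from which gradient flow satisfies $k_{W^\top W}\to k_{\mathcal P}$.

So the unpenalized flow can miss the optimum even though $J_0$ has no stationary point. One family of traps is easy to recognize.

**Proposition 5.3 (Mirror traps).** Split one class into nonempty sets $A,A'$ and leave the other classes whole. If $\omega(A,A')<0$ and $\omega\ge0$ on all other pairs of blocks, then this partition is a trap.

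In such a trap, $A'$ and the other classes form a regular simplex. The set $A$ sits at the mirror image of its own vertex through the opposite face, at squared distance $2K/(K-1)>2$.

For a singleton $A=\{i\}$ the condition has a statistical meaning. Minimizing $v^\top\Lambda v$ over $v_i$ shows that $\omega(\{i\},C_c\setminus\{i\})/\Lambda_{ii}$ is the leave-one-out score of class $c$ at $x_i$, under minimum-norm affine interpolation. A sample can therefore be stranded if its own score is negative and its other scores are not, provided the remaining weights are nonnegative. The smallest example is an obtuse triangle whose obtuse vertex has one label and whose other two vertices have the other.

## 6 The threshold for neural collapse

### 6.1 Gaussian mixtures

Let each class have $n=N/K$ samples $x_i=\theta_{c(i)}+g_i$. The $g_i\sim\mathcal N(0,I_d)$ are independent, and the means $\theta_c$ are orthogonal with $\|\theta_c\|^2=\tau d/n$. Thus $\tau$ is the signal-to-noise ratio of an empirical class mean. Define
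$$d_*=\frac{2(K-1)(1+\tau)}{(1+K\tau)^2}\,N\log N,\qquad 
\chi=\begin{cases}1&\text{if }K=2\text{ or }\tau=0,\\ K/(K-1)&\text{otherwise.}\end{cases}$$
Let $\Sigma_W$ and $\Sigma_B$ be the within-class and between-class covariances of the features $M^{1/2}x_i$.

**Theorem 6.1 (Threshold).** Fix $K\ge2$, $\tau\ge0$ and $\epsilon\in(0,1)$. With probability tending to one as $n\to\infty$, the following statements hold for every $\gamma>0$.

1. If $d\ge(1+\epsilon)\chi d_*$, then every choice of stationary points $M_\lambda$ satisfies $k_{M_\lambda}\to Y^\top Y$ and $M_\lambda/s\to M^*$ as $\lambda\to0$.
2. If $(1+\epsilon)N\le d\le(1-\epsilon)d_*$, then there are at least $2^{N^{\epsilon/3}}$ traps.
3. If $(1+\epsilon)N\le d\le CN$ for a constant $C$, then there are at least $2^{cN}$ traps whose local minima from Theorem 5.2 satisfy $\liminf_{\lambda\to0}\operatorname{tr}\Sigma_W/\operatorname{tr}\Sigma_B\ge c$. Here $c>0$ does not depend on $N$.

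By Lemma 3.2, part 1 covers gradient flow from *every* invertible initialization. Part 3 shows that, in the proportional regime, the failure of NC1 is macroscopic.

The proof is in Appendix C. Below $d_*$, many samples have a negative leave-one-out score for their own class, and any small set of them can be stranded. Above the threshold we must exclude all split partitions at once. Theorem 4.2 first forces each class to have one block that contains almost all of its samples. We then lower the trace by moving the remaining blocks back, which contradicts the same theorem.

### 6.2 Connection to the average gradient outer product

Let $f=(f_1,\dots,f_K)$ be the KRR predictor with metric $M$, and let $\mathrm{AGOP}=\frac1N\sum_{i,c}\nabla f_c(x_i)\nabla f_c(x_i)^\top$.

**Proposition 6.2.** Take any dataset satisfying Assumption 3.1, with $n$ samples per class. If $M_\lambda$ is stationary and $k_{M_\lambda}\to Y^\top Y$ as $\lambda\to0$, then
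$$\mathrm{AGOP}=\frac{2(n+\gamma)}{N}\,\lambda M_\lambda^2+o\big(\lambda\|M_\lambda\|^2\big).$$

The proof is in Appendix D. In particular, the cosine similarity of $M_\lambda$ and $\mathrm{AGOP}^{1/2}$ tends to one. Up to scale, the collapsed solutions are asymptotic fixed points of the RFM update $M\leftarrow\mathrm{AGOP}^{1/2}$.

## 7 Conclusion

On full-rank data, Gaussian kernel learning is biased toward the collapse of subclasses. Whether the subclasses must be whole classes depends on the inputs, and for Gaussian mixtures the transition occurs at dimension of order $N\log N$.

Our results assume one-hot labels and take $\lambda\to0$ with the dataset fixed. We do not prove global convergence at $\lambda=0$, or convergence of the RFM iteration. We also do not know whether the factor $K/(K-1)$ can be removed when $K\ge3$ and $\tau>0$.

## A Stationary points

In Appendices A, B and D, constants may depend on the data and on $\gamma$. Sums over pairs of samples run over ordered pairs.

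Let $\alpha_i\in\mathbb R^K$ be column $i$ of $Y(k+\gamma I)^{-1}$, and put $\Omega_{ij}=\langle\alpha_i,\alpha_j\rangle k_{ij}$. Since $\partial F/\partial k_{ij}=-\langle\alpha_i,\alpha_j\rangle$, we have
$$\nabla J_\lambda(M)=\sum_{i,j}\Omega_{ij}(x_i-x_j)(x_i-x_j)^\top+\lambda I.\tag{2}$$
Stationarity therefore gives
$$\sum_{i,j}\Omega_{ij}D_{ij}(H)+\lambda\operatorname{tr}H\ge0\quad\text{for all }H\succeq0,\text{ with equality for }H=M.\tag{3}$$

Write $k=k^0+k^1$, where $k^1$ holds the cross entries. For $t\in[0,1]$, the matrix $k^0+tk^1=(1-t)k^0+tk$ is positive semi-definite. Set
$$R_t=(k^0+tk^1+\gamma I)^{-1},\qquad a_c(t)=R_ty_c,\qquad g(t)=F(k^0+tk^1).$$
The vector $a_c(0)$ is supported on $C_c$. Differentiating gives
$$g'(0)=0,\qquad g'(1)=-\sum_{\rm cross}\Omega_{ij},\qquad g''(t)=2\sum_c\|R_t^{1/2}k^1a_c(t)\|^2 .\tag{4}$$

**Proof of Lemma 3.2.** The objective is analytic and coercive in $W$. Bounded trajectories of analytic gradient flows converge to critical points (Łojasiewicz, 1984), so the limit satisfies $\nabla J_\lambda(M)M=0$.

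Let $G_t=-2\nabla J_\lambda(M_t)\to G$. Then $W_t^\top$ is a bounded fundamental matrix of $\dot v=G_tv$. Suppose that $G$ has positive eigenvalues, the least of which is $a$. Split $v=v_++v_-$ along the positive eigenspace and its orthogonal complement, and let $q=\|v_+\|^2-\|v_-\|^2$. Once $\|G_t-G\|\le a/4$, the condition $q>0$ implies
$$\dot q\ge2a\|v_+\|^2-\tfrac a2\|v\|^2\ge aq.$$
Some solution is then unbounded, a contradiction. ∎

**Proof of Theorem 4.1.** Let $k$ be a limit point of $k_{M_\lambda}$, or the kernel matrix of a stationary point of $J_0$. Apply (3) to $H=ww^\top$ with $w=X\Lambda v$, and also to $H=M$. In the limit,
$$\sum_{i,j}\Omega_{ij}(v_i-v_j)^2\ge0\quad\forall v\in\mathbb R^N,\qquad \sum_{i,j}\langle\alpha_i,\alpha_j\rangle\,k_{ij}\log(1/k_{ij})\le0,\tag{5}$$
where $0\log(1/0)=0$. By the triangle inequality, $k_{ij}>0$ is an equivalence relation. Call its classes blocks.

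*The classes decouple.* Summing the first inequality over $v=y_1,\dots,y_K$ gives $g'(1)\le0$. By (4), $g''$ vanishes identically, so $k^1a_c(0)=0$ for all $c$. Hence $a_c(1)=a_c(0)$. Thus $\alpha_i=b_ie_{c(i)}$, where $b\in\mathbb R^N$ solves $(k^0+\gamma I)b=\mathbf 1$, and $\Omega_{ij}=b_ib_jk^0_{ij}$.

*The coefficients are nonnegative.* The equation for $b$ forces a positive entry in each nonempty intersection of a block with a class. If $b$ also had a negative entry, the indicator $v$ of $\{i:b_i<0\}$ would violate (5). So $b\ge0$.

*Each block has one label.* If a block met $C_c$ and contained some $i\notin C_c$, then $(k^1a_c(0))_i>0$, which we have excluded.

*Each block is collapsed.* Every term of the second sum in (5) is now nonnegative, and hence zero. In a given block, the $p$ samples with $b_i>0$ therefore have mutual kernel entries $1$, so their coefficients equal $1/(p+\gamma)$. Any other sample $i$ of the block would satisfy $1=(k^0b)_i\le p/(p+\gamma)$. So there is none, and $k=k_{\mathcal P}$.

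Finally, $k_{\mathcal P}$ has zero entries and $k_M$ does not. Hence $J_0$ has no stationary point. ∎

For the remaining proofs, fix $\mathcal P$ and define
$$\kappa=\max_{\rm cross}k_{ij},\qquad r^2=\max_{\rm inner}D_{ij}.$$

**Lemma A.1.** The following estimates hold uniformly for $k=k_M$ in a small neighborhood of $k_{\mathcal P}$.

1. $\Omega_{ij}\asymp k_{ij}$ within a class, and $|\Omega_{ij}|\lesssim\kappa k_{ij}$ on cross pairs.
2. $g(1)-g(0)\asymp\kappa^2$, and $g'(1)=2(g(1)-g(0))+O(\kappa^3)$.
3. $g(0)-F(k_{\mathcal P})=\Theta(r^2)+O(\max_{\rm sibling}k_{ij})$.
4. If $M=W^\top W$, there is a direction $\delta W$ of norm $O(r)$ along which the derivative of $F$ is at most $-cr^2+Cr\sum_{\text{not inner}}|\Omega_{ij}|\sqrt{D_{ij}}$.

*Proof.* The vector $a_c(0)$ vanishes outside $C_c$ and is close to $1/(|B|+\gamma)$ on each block $B\subset C_c$. Moreover, $a_c(t)=a_c(0)+O(\kappa)$. This gives part 1.

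The entries of $k^1$ are nonnegative, so (4) gives $g''(0)\asymp\kappa^2$. Since $g'''=O(\kappa^3)$, part 2 follows. For part 3, integrate $\partial F/\partial k_{ij}$ along the segment from $k_{\mathcal P}$ to $k^0$.

For part 4, let $z_i=Wx_i$, and let $\delta z_i$ be the mean of its block minus $z_i$. Take $\delta W=\delta Z\Lambda X^\top$. Then $\delta D_{ij}=-2D_{ij}$ on inner pairs, and $\delta D_{ij}=O(r\sqrt{D_{ij}})$ on the others. Finally, $\delta F=\sum\Omega_{ij}\,\delta D_{ij}$. ∎

**Proof of Theorem 4.2.** Taking $H=M^*$ in (3) gives $g'(1)=O(\lambda)$, so $\kappa^2=O(\lambda)$. The equality case of (3) then gives
$$\lambda\operatorname{tr}M+\sum_{\text{same class}}\Omega_{ij}D_{ij}=-\sum_{\rm cross}\Omega_{ij}D_{ij}=O(\lambda s).\tag{6}$$
All terms on the left are nonnegative. Therefore $\operatorname{tr}M=O(s)$ and $r^2=O(\lambda s)$. On sibling pairs, $k_{ij}\log(1/k_{ij})=O(\lambda s)$, so $k_{ij}=O(\lambda)$. This proves boundedness and property 1.

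Next we find the sign of the cross terms. For $i,j$ ranging over two given blocks $A,B$, the value $D_{ij}$ varies by $O(r\sqrt s)=o(1)$. So $k_{ij}=(1+o(1))k_{AB}$ for a common value $k_{AB}$. From $a_c(1)=a_c(0)-R_1k^1a_c(0)$ we obtain, for $j\in B\not\subset C_c$,
$$(\alpha_j)_c=-\frac1{|B|+\gamma}\sum_{A\in\mathcal P,\,A\subset C_c}\frac{|A|}{|A|+\gamma}\,k_{AB}+o(\sqrt\lambda).\tag{7}$$
The main term is nonpositive. Along a subsequence with $M_\lambda/s\to\bar M$, we may thus assume that $\Omega_{ij}/\lambda\to-\pi_{ij}\le0$ on cross pairs and $\Omega_{ij}/\lambda\to\nu_{ij}\ge0$ on sibling pairs.

If $\pi_{ij}>0$, then $k_{ij}\asymp\sqrt\lambda$, so $D_{ij}(\bar M)=1$. Divide (6) by $\lambda s$ and drop the inner terms. This gives
$$\operatorname{tr}\bar M\le\sum\pi_{ij}-2\sum\nu_{ij}.$$
For $H$ as in property 2, dividing (3) by $\lambda$ gives $\operatorname{tr}H\ge\sum\pi_{ij}-2\sum\nu_{ij}$. ∎

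## B Traps

**Proof of Theorem 5.2.** The $\mathcal P$-separating matrices of minimum trace form a nonempty compact set $\mathcal S$. Let $v>0$ be their trace and fix $H\in\mathcal S$. By minimality, the smallest cross distance of $H$ is $1$. Choose $\delta>0$ such that sibling distances exceed $2+2\delta$ throughout $\mathcal S$. Let $\eta>0$ be small.

*Part 1.* Minimize the coercive function $J_\lambda$ over the closed set
$$r^2\le\eta,\qquad D_{ij}\ge s/2\ \text{ on cross pairs},\qquad D_{ij}\ge(2+\delta)s\ \text{ on sibling pairs}.$$
On this set, Lemma A.1 gives
$$J_\lambda(M)-F(k_{\mathcal P})=\Theta(\kappa^2+r^2)+\lambda\operatorname{tr}M+o(\lambda).$$
At $M=sH$ the right side equals $\lambda sv+O(\lambda)$. A minimizer $M_\lambda$ therefore has $\kappa^2+r^2=O(\lambda s)$ and $\operatorname{tr}M_\lambda\le sv+O(1)$. So $k_{M_\lambda}\to k_{\mathcal P}$, and all limit points of $M_\lambda/s$ lie in $\mathcal S$. For small $\lambda$, none of the three added constraints is active. Hence $M_\lambda$ is a local minimum.

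*Part 2.* Let $m=\log(1/\kappa)$. For a large constant $m_0$, consider the relatively open region
$$\mathcal R=\{M\succeq 0: r^2<\eta,\ m>m_0,\ D_{ij}>(2+\delta)m\text{ on sibling pairs}\}.$$
On $\mathcal R$, the excess loss $E=F(k_M)-F(k_{\mathcal P})$ satisfies $E\asymp\kappa^2+r^2$. Put $\ell=\log(1/E)$ and $Q=\operatorname{tr}M$. Then $\ell\le2m+O(1)$ and $Q\gtrsim m$. Along the flow,
$$\dot Q=-4\sum_{i,j}\Omega_{ij}D_{ij},\qquad \dot\ell=\frac{\|\dot W\|_F^2}{E}\ge\frac{\dot Q^2}{4QE}.\tag{8}$$
We claim that, for a suitable constant $C_0$, the margin $\Psi=(\ell-C_0)/Q$ is nondecreasing on $\mathcal R\cap\{\ell>C_0\}$.

Suppose first that $r^2\le\kappa^2/m$. We have $\sum_{\rm cross}|\Omega_{ij}|(D_{ij}-m)=O(\kappa^2)$, and the same-class terms of $\dot Q$ are also $O(\kappa^2)$. Lemma A.1 then gives
$$\dot Q/4=mg'(1)+O(\kappa^2)=(2m+O(1))E\ge(\ell-C_0)E,$$
which fixes $C_0$. By (8), $\dot\ell\ge\Psi\dot Q$, which means $\dot\Psi\ge0$.

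Suppose instead that $r^2>\kappa^2/m$. The sum in Lemma A.1(4) is $O(\kappa^2\sqrt m)$, which is much smaller than $r$. Hence $\|\dot W\|_F\gtrsim r$, and $\dot\ell\gtrsim1/m$. On the other hand, $\dot Q\le Cm\kappa^2$ and $\Psi=O(1)$. For large $m_0$ we again get $\dot\ell\ge\Psi\dot Q$. This proves the claim.

Now let
$$\mathcal O=\{M\in\mathcal R:\ \ell>\ell_0,\ \Psi>2/(v+\eta')\}.$$
This set is relatively open, and it contains $tH$ for all large $t$. On $\mathcal O$ we have $\kappa^2+r^2\lesssim e^{-\ell_0}$ and $\operatorname{tr}(M/m)\le v+\eta'+O(1/m)$. Also, $M/m$ has cross distances at least $1$.

By compactness, for large $\ell_0$ and small $\eta'$, the matrix $M/m$ is so close to $\mathcal S$ that its sibling distances exceed $2+2\delta$. The closure of $\mathcal O$ thus lies in $\mathcal R$. Since $\ell$ and $\Psi$ do not decrease there, the flow never leaves $\mathcal O$.

If $\ell$ stayed bounded, so would $Q$ and $m$. In both cases above, $\dot\ell$ would then be bounded below by a positive constant, a contradiction. So $E\to0$, and $k\to k_{\mathcal P}$. ∎

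**Proof of Proposition 5.3.** Let $w$ be the sum of $\omega$ over unordered pairs of blocks other than $\{A,A'\}$. By (1), every $\mathcal P$-separating $H$ satisfies
$$\operatorname{tr}H\ge w-|\omega(A,A')|\,D_{AA'}(H).$$
A regular simplex with $K$ vertices and unit edges has squared height $K/(2(K-1))$. The mirror configuration therefore has all cross distances equal to $1$, and $D_{AA'}=2K/(K-1)$. By (1), it is realized with trace $w-|\omega(A,A')|\,2K/(K-1)$. Every minimizer must consequently have $D_{AA'}\ge2K/(K-1)>2$. ∎

## C The threshold

In this appendix, constants do not depend on $N$. We multiply $\Lambda$, $\omega$ and $T$ by $d-N$, which affects no signs or comparisons.

Choose $t_1,\dots,t_K\in\mathbb R^{K-1}$ with $\langle t_c,t_{c'}\rangle=\delta_{cc'}-1/K$. Then $\sum_c t_c=0$ and $\sum_c t_ct_c^\top=I$. Define
$$b=\frac1{K(1+\tau)},\qquad\beta=(K-1)b<1,\qquad R=\frac{1-\beta}{\|t_1\|},\qquad\sigma^2=\frac n{(1+\tau)(d-N)}.$$
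Direct substitution gives
$$\frac{R^2}{2\sigma^2}=\frac{d-N}{d_*}\log N.\tag{9}$$
Let $U$ have rows $t_{c(i)}^\top/\sqrt n$. Let the columns of $V$ be an orthonormal basis of the vectors that sum to zero on each class. Then $[V\ U]$ is an orthonormal basis of $\mathbf 1^\perp$.

### C.1 The inverse Gram matrix

**Lemma C.1.** Let $d\ge(1+\epsilon)N$. The following estimates hold with probability tending to one.

1. $\|\Lambda\|=O(1)$ and $\|XP\|^2=O(d)$. If $d/N\to\infty$, then $\|\Lambda-VV^\top-(1+\tau)^{-1}UU^\top\|=o(1)$.
2. $\omega(C_c,C_{c'})=(b+o(1))n$ for $c\ne c'$.
3. The data can be coupled with i.i.d. vectors $\zeta_i\sim\mathcal N(0,\sigma^2I_{K-1})$ such that, uniformly in $i$ and $c\ne c(i)$,
$$\omega(\{i\},C_c)=b+\langle\zeta_i,t_c\rangle+o(1)(1+\|\zeta_i\|).$$

*Proof.* The matrix $G=XV$ is standard Gaussian and independent of $B=XU$. We have $B^\top B=(1+\tau)d\,(I+o(1))$ and $\|G^\top B\|=O(\sqrt{Nd})$.

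The singular values of a standard Gaussian $p\times q$ matrix, with $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek, 2001). This gives part 1. For the bound on $\|\Lambda\|$, first project $X[V\ U]$ off the span of the means.

Let $\Pi$ be the projection onto the orthogonal complement of the range of $G$. Block inversion gives
$$\Lambda U=(d-N)\,(U-VG^+B)(B^\top\Pi B)^{-1}.\tag{10}$$
The matrices $\Pi$ and $(G^+)^\top G^+$ are orthogonally invariant and independent of $B$. The first has trace $d-N+K$. The trace of the second is a sum of $N-K$ terms, each distributed as $1/\chi^2_{d-N+K+1}$, so it equals $(1+o(1))N/(d-N)$. For both matrices, the operator norm is negligible compared with the trace. Chebyshev's inequality for quadratic forms on the sphere therefore yields
$$B^\top\Pi B=(1+\tau)(d-N)(I+o(1)),\qquad (G^+B)^\top G^+B=\frac{(1+\tau)N}{d-N}(I+o(1)).$$

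The law of $G^+B$ is invariant under left orthogonal multiplication. Its polar factor can thus be coupled with that of $V^\top\Xi$, where $\Xi$ is a standard Gaussian $N\times(K-1)$ matrix. Consequently,
$$VG^+B=\sqrt{\tfrac{1+\tau}{d-N}}\;VV^\top\Xi\,(I+o(1)).$$
Row $i$ of $VV^\top\Xi$ is row $\xi_i$ of $\Xi$ minus a class average of size $o(1)$. Set $\zeta_i=\sigma\xi_i$. Since $\Lambda y_c=\sqrt n\,\Lambda Ut_c$, parts 2 and 3 follow from (10). ∎

### C.2 Proof of Theorem 6.1, part 1

Here $d/N\to\infty$. By (9) and a union bound, there is a constant $\delta>0$ such that, with high probability,
$$\max_i\|\zeta_i\|\le(1-\delta)R/\sqrt\chi.\tag{11}$$
The rest of the argument is deterministic, and its error terms are uniform over partitions.

Take any sequence of stationary points with $\lambda\to0$. By Theorems 4.1 and 4.2, a subsequence has limits $\mathcal P$ and $\bar M$. It suffices to show that $\mathcal P$ is not split and that $\bar M=M^*$. Put $z_i=\bar M^{1/2}x_i$. Comparison with $M^*$ gives
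$$T(Z)\le T^*:=\sum_{c<c'}\omega(C_c,C_{c'})=(b+o(1))\,n\tbinom K2 .$$

*Step 1: each class has a dominant block.* Let $\bar z_c$ be the mean of class $c$, and let $\mathrm{var}_c$ be its mean squared deviation. Averaging the cross constraints gives $\|\bar z_c-\bar z_{c'}\|^2\ge1-\mathrm{var}_c-\mathrm{var}_{c'}$. By Lemma C.1(1),
$$(1+o(1))\frac{T(Z)}n=\sum_c\mathrm{var}_c+b\sum_{c<c'}\|\bar z_c-\bar z_{c'}\|^2\ \ge\ b\tbinom K2+(1-\beta)\sum_c\mathrm{var}_c .$$
Hence $\mathrm{var}_c=o(1)$ and $\|\bar z_c-\bar z_{c'}\|=1+o(1)$.

Sibling distances are at least $2$, so $\mathrm{var}_c\ge1-\max_{B\subset C_c}|B|/n$. One block of each class therefore contains all but $o(n)$ of its samples. Let $m_c$ be the position of this block. After an isometry, $m_c=v_c+o(1)$, where the points $v_c=t_c/\sqrt2$ form a regular simplex with unit edges.

*Step 2: expansion around the dominant blocks.* Call the other samples *strays*, and let $h=o(n)$ be their number. Put $u_i=z_i-m_{c(i)}$. For a stray, the sibling and cross constraints give
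$$\|u_i\|^2\ge2,\qquad 2\langle u_i,v_c-v_{c(i)}\rangle\le(1+o(1))\|u_i\|^2\quad(c\ne c(i)).\tag{12}$$
Expanding the quadratic form gives the exact identity
$$T(Z)=\sum_{c<c'}\omega(C_c,C_{c'})\|m_c-m_{c'}\|^2-2\sum_i\sum_{c\ne c(i)}\omega(\{i\},C_c)\langle u_i,m_c-m_{c(i)}\rangle+T(u).\tag{13}$$
The first sum is at least $T^*$. Since $u$ is supported on $o(n)$ samples, its projection onto the class indicators is negligible. Thus $T(u)=(1+o(1))\sum_i\|u_i\|^2$.

Apply Lemma C.1(3) to the middle sum. Because $u_i$ is constant on blocks, we may then replace each $\zeta_i$ by its block average, which preserves (11). Define $p_{ic}=b+\langle\zeta_i,t_c\rangle$ and
$$q_i=\sum_{c\ne c(i)}p_{ic}(v_c-v_{c(i)})=b\sum_{c\ne c(i)}(v_c-v_{c(i)})+\frac{\zeta_i}{\sqrt2}.$$
We obtain
$$T(Z)\ge T^*+\sum_{\rm strays}\Big[(1-o(1))\|u_i\|^2-2\langle u_i,q_i\rangle\Big].\tag{14}$$

*Step 3: every stray has a positive cost.* Let $\delta'=\delta(1-\beta)$. With one exception, described in the last case below, we have
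$$2\langle u_i,q_i\rangle\le(1-\delta'+o(1))\|u_i\|^2.\tag{15}$$

- Suppose $K\ge3$ and $\tau>0$. Then (11) reads $\|\zeta_i\|\le1-\beta-\delta'$. By (12), $2\langle u_i,q_i\rangle\le(\beta+o(1))\|u_i\|^2+\|\zeta_i\|\,\|u_i\|^2$, which gives (15).
- Suppose $\tau=0$. Then $b=1-\beta$, so (11) makes every $p_{ic}$ nonnegative. Their sum over $c\ne c(i)$ is $\beta-\langle\zeta_i,t_{c(i)}\rangle\le1-\delta'$. Now (12) gives (15).
- Suppose $K=2$. The single coefficient $p_{ic}$ lies in $[-1,1-\delta']$. If it is nonnegative, (12) gives (15). If it is negative, call the stray *exceptional*. In that case $\|q_i\|\le1\le\|u_i\|/\sqrt2$, so
$$\|u_i\|^2-2\langle u_i,q_i\rangle\ge(1-2^{-1/2})^2\|u_i\|^2-\|q_i\|^2.$$

*Step 4: comparison.* Set $u_i'=q_i$ for exceptional strays and $u_i'=0$ for all other samples. Let $z_i'=v_{c(i)}+u_i'$. This configuration is constant on blocks. Exceptional strays move directly away from the other class, by at most $1$. So its cross distances are at least $1$ and its sibling distances are at most $1$. Theorem 4.2 and (1) give $T(Z)\le T(Z')$.

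On the other hand, (13) applied to $Z'$ gives $T(Z')=T^*-\sum_i\|u_i'\|^2+o(1)h$. By (14) and Step 3,
$$T(Z)\ge T(Z')+(c-o(1))h$$
for a constant $c>0$. Hence $h=0$, and $\mathcal P$ is not split.

Finally, all the weights $\omega(C_c,C_{c'})$ are positive. The inequality $T(Z)\le T^*$ thus forces every cross distance to equal $1$. Since $\operatorname{tr}\bar M\le\operatorname{tr}M^*$, uniqueness in (1) gives $\bar M=M^*$. ∎

### C.3 Proof of Theorem 6.1, parts 2 and 3

By passing to subsequences, we may assume that $d/N$ tends to infinity or stays bounded. For a constant $\rho>0$ and a small $\eta>0$, call $i\in C_1$ *bad* if $\zeta_i$ lies within $\eta$ of $-\rho t_1/\|t_1\|$. By Lemma C.1(3), every bad sample satisfies
$$0<\omega(\{i\},C_c)=O(1)\quad(c\ge2),\qquad\sum_{c\ge2}\omega(\{i\},C_c)\ge\beta+(\rho-\eta)\|t_1\|-o(1).$$
We choose $\rho$ so that the last bound exceeds $\|\Lambda\|$.

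If $d/N\to\infty$, then $\|\Lambda\|=1+o(1)$, and $\rho=R+2\eta$ suffices. By (9), for small $\eta$, each sample of $C_1$ is bad with probability at least
$$c\exp\!\big(-(R+3\eta)^2/(2\sigma^2)\big)\ge N^{-1+\epsilon/2}.$$
These events are independent. With high probability there is therefore a set $I$ of $\lceil N^{\epsilon/3}\rceil+1$ bad samples.

If $d/N$ is bounded, take $\rho$ to be a large constant. Now $\sigma\asymp1$, so a positive fraction of $C_1$ is bad. Let $I$ consist of $\lfloor c'n\rfloor$ bad samples, for a small constant $c'>0$.

In both cases, let $A\subset I$ be nonempty and put $A'=C_1\setminus A$. Since $\Lambda\mathbf 1=0$,
$$\omega(A,A')=\mathbf 1_A^\top\Lambda\mathbf 1_A-\sum_{c\ge2}\omega(A,C_c)<0.$$
For $c\ge2$ we have $\omega(A,C_c)>0$ and $\omega(A',C_c)=(b+o(1))n-O(|A|)>0$. The remaining weights are positive by Lemma C.1(2). By Proposition 5.3, each such $A$ gives a trap, and these traps are distinct. This proves part 2.

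For part 3, keep the sets with $|A|\ge|I|/2$. There are at least $2^{|I|-1}$ of them. The ratio $\operatorname{tr}\Sigma_W/\operatorname{tr}\Sigma_B$ is scale invariant, so we may evaluate it at a limit point $H$ of $M_\lambda/s$. There,
$$\operatorname{tr}\Sigma_W\ge\frac{2|A||A'|}{nN}\gtrsim1,\qquad \operatorname{tr}\Sigma_B\le\frac{\|XP\|^2\operatorname{tr}H}{N}=O(1),$$
because $\operatorname{tr}H\le\operatorname{tr}M^*=O(N/d)$. ∎

## D The average gradient outer product

**Proof of Proposition 6.2.** The proof of Theorem 4.2 gives $\|M\|\asymp s$, $\kappa=O(\sqrt\lambda)$, and $\Omega_{ij}=O(\lambda)$ on cross pairs. The derivative of $J_\lambda$ vanishes along the direction of Lemma A.1(4). Hence $r^2\lesssim r\lambda\sqrt s$, and so $\|M(x_i-x_j)\|=O(\lambda s)$ within each class.

Let $a=n/(n+\gamma)$, let $\bar x_c$ be the mean input of class $c$, and put $w_{cc'}=k_{C_cC_{c'}}M(\bar x_c-\bar x_{c'})$. For $i\in C_c$,
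$$\nabla f_{c'}(x_i)=-2\sum_j(\alpha_j)_{c'}k_{ij}M(x_i-x_j)=-2a\,w_{cc'}+o(\sqrt\lambda\,s).$$
Therefore
$$\mathrm{AGOP}=\frac{4a^2}K\sum_{c\ne c'}w_{cc'}w_{cc'}^\top+o(\lambda s^2).$$

For $c\ne c'$, equation (7) gives $\sum_{i\in C_c,\,j\in C_{c'}}\langle\alpha_i,\alpha_j\rangle=-2a^3k_{C_cC_{c'}}+o(\sqrt\lambda)$. Substituting this into $M\nabla J_\lambda(M)M=0$ and using (2), we get
$$\lambda M^2=2a^3\sum_{c\ne c'}w_{cc'}w_{cc'}^\top+o(\lambda s^2).$$
The claim follows from the last two displays, since $2/(Ka)=2(n+\gamma)/N$. ∎
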